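\documentclass[9pt,shortpaper,twoside,web]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\def\R{\mathbb{R}}
\def\cA{\mathcal{A}}
\def\cH{\mathcal{H}}
\def\cL{\mathcal{L}}
\def\cN{\mathcal{N}}
\def\cP{\mathcal{P}}
\def\cS{\mathcal{S}}
\def\cW{\mathcal{W}}
\def\cY{\mathcal{Y}}
\def\dd{\mathrm{d}}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{definition}{\bf Definition}
\newtheorem{remark}{\bf Remark}
\newenvironment{proof}{{\bf Proof.}}{\hfill $\Box$\smallskip}
\allowdisplaybreaks

\begin{document}

\title{Critical Anti-Diffusion Profiles of a Time-Varying Kuramoto--Sivashinsky Equation with One Input and One Output}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With one Dirichlet input and one Neumann output, the linear Kuramoto--Sivashinsky equation loses controllability or observability when its constant anti-diffusion coefficient lies in a discrete set $\Lambda$. We determine what replaces $\Lambda$ when the coefficient is a known bounded measurable function $\lambda(t)$. On a finite horizon, the linear plant fails to be observable (resp. null controllable) exactly when the primitive of $\lambda$ (resp. of its time reversal) traces a nodal curve of an explicit type of solution of the backward heat equation. Such profiles are real analytic and need not meet $\Lambda$. The nonlinear plant is locally exponentially stabilizable in $H^2$-norm, uniformly in the initial time, if and only if no constant of $\Lambda$ is a weak-$*$ limit of translates of $\lambda$. A finite-dimensional linear output feedback then achieves any decay rate. The main tool is a backward estimate from a single boundary trace, valid for bounded space-time coefficients up to second order. For constant $\lambda$, it also gives local exact controllability to trajectories with one boundary input: to small trajectories if $\lambda\notin\Lambda$ and, for every $\lambda$ and a nonzero nonlinearity, to trajectories of any size whose input is nowhere $C^1$ on some interval.
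\end{abstract}

\begin{IEEEkeywords}
Kuramoto--Sivashinsky PDE, time-varying systems, critical parameters, output feedback, controllability to trajectories.
\end{IEEEkeywords}

\section{Introduction}

Boundary control of the Kuramoto--Sivashinsky equation (KSE) by a single input comes with critical values of the anti-diffusion coefficient $\lambda$. They were found for the linear equation in~\cite{cerpa2010,cerpa2017}. They are excluded in the results on rapid stabilization~\cite{coronlu} and local null controllability~\cite{takahashi,hsm} of the nonlinear equation. A second input removes them. With two inputs, Carleman estimates give local exact controllability to trajectories~\cite{cerpamercado}, and Fredholm backstepping handles coefficients $\lambda(x)$ that vary in space~\cite{bhan}. Stabilization to time-dependent trajectories by several in-domain actuators is studied in~\cite{rodrigues}.

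Finite-dimensional output feedback, in the architecture of Sakawa~\cite{sakawa}, was developed for the linear KSE in~\cite{katz} and for the nonlinear KSE by Lhachemi~\cite{lhachemi}; see~\cite{general} for recent observer-based work on general domains. With the input $z(t,0)$ and the output $z_x(t,1)$, the design of~\cite{lhachemi} applies when $\lambda$ is outside
$$\Lambda=\{(n^2+m^2)\pi^2 : 0\le m<n\},$$
where $n,m$ are integers. The linear plant is uncontrollable on $\Lambda$, and it is unobservable on the subset $\Lambda_2$ given by $m\ge1$. At these values, \cite{lhachemi} changes the actuator or adds an actuator and a sensor. Hardware cannot follow a coefficient that drifts during operation, which leads to our question: \emph{what is the critical set of the single-input single-output plant when $\lambda$ depends on time?} The existing tools do not answer it. The moment method is tied to autonomous equations, while the boundary Carleman estimates of~\cite{cerpamercado,bccm} use two traces.

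We answer the question for all bounded measurable profiles $\lambda(t)$. Theorem~\ref{thm1} reduces observability from one trace to unique continuation, for arbitrary bounded space-time coefficients up to second order. Theorem~\ref{thm2} identifies the critical profiles on a finite horizon with slopes of nodal curves of the backward heat equation. Theorem~\ref{thm3} gives a necessary and sufficient condition for uniform local exponential stabilization, which for a constant profile is the condition $\lambda\notin\Lambda$ of~\cite{lhachemi}. The frozen-time test $\lambda(t)\notin\Lambda$ turns out to be neither necessary nor sufficient. Finally, linearizing along a trajectory makes even the plant of~\cite{lhachemi} time-varying. Theorem~\ref{thm4} uses this to prove local exact controllability with one input to small trajectories for noncritical $\lambda$, and to large ones when the profile or the reference input is rough. To our knowledge, these are the first null controllability results for the KSE with one boundary input and general time-dependent coefficients.

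Several ideas are borrowed. Dirichlet quotients come from the theory of backward uniqueness~\cite{agmon,bardostartar} and were used for the observation of heat equations in~\cite{phungwang}. Resolvent conditions were shown to imply the null controllability of autonomous parabolic equations in~\cite{duyckaerts}; see~\cite{haak} for a Hautus test for non-autonomous exact observability. The new step here is that a resolvent condition makes the Dirichlet quotient decay superlinearly whenever the output is small. This makes the compactness--uniqueness argument of wave control~\cite{blr} available for a parabolic equation. Our controller follows~\cite{sakawa,katz,lhachemi}, with the Gramian gains of~\cite{cheng}. In finite dimension, generic inputs with controllable linearization go back to~\cite{sontag,coron1994}. The coercivity used in Theorem~\ref{thm4} is related to the quadratic obstruction of~\cite{marbach}.

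Section~\ref{sec2} treats observation from one trace, Section~\ref{sec3} the critical profiles, Section~\ref{sec4} stabilization, and Section~\ref{sec5} control to trajectories. Examples and a conclusion follow in Sections~\ref{sec6} and~\ref{sec7}.

\textbf{Notation.}
Let $\psi_0=1$, $\psi_n=\sqrt2\cos(n\pi\cdot)$ for $n\ge1$, and $\omega_n=(1+n^4\pi^4)^{1/4}$. The space $\cH^s$ consists of the series $p=\sum_{n\ge0}p_n\psi_n$ with $\Vert p\Vert_s^2=\sum\omega_n^{2s}p_n^2<\infty$. Thus $\cH^0=L^2(0,1)$ and $\cH^1=H^1(0,1)$. The bracket $\langle\cdot,\cdot\rangle$ is the $L^2$ inner product and its extension to $\cH^{-s}\times\cH^s$. We set $\cA\psi_n=\omega_n^4\psi_n$ and
\begin{align*}
\cW(a,b)&=L^2(a,b;\cH^3)\cap H^1(a,b;\cH^{-1}),\\
\cY(a,b)&=L^2(a,b;H^4(0,1))\cap H^1(a,b;L^2(0,1)).
\end{align*}
They embed continuously in $C([a,b];H^1)$ and $C([a,b];H^2)$, respectively. Moreover, $\cW(a,b)$ embeds compactly in $L^2(a,b;H^1)$ and in $C([a,b];L^2)$. The constant $C$ may change from line to line.

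\section{Control and observation through a single trace}\label{sec2}

\subsection{Problem description and spectral reduction}

Let $\lambda\in L^\infty(\R)$ and $\mu\in\R$. The plant is
\begin{subequations}\label{plant}
\begin{align}
&z_t+z_{xxxx}+\lambda(t)z_{xx}+\mu zz_x=0,\quad x\in(0,1),\label{plant1}\\
&z(t,0)=u(t),\quad z(t,1)=z_{xx}(t,0)=z_{xx}(t,1)=0,\label{plant2}\\
&y(t)=z_x(t,1).
\end{align}
\end{subequations}
Its state space is $\cS=\{z\in H^2(0,1):z(1)=0\}$. A \emph{trajectory} on $[a,b]$ is a solution $z\in\cY(a,b)$ with $u\in H^1(a,b)$; in particular $u(a)=z(a,0)$. We also consider the linear plant in which (\ref{plant1}) is replaced by
\begin{equation}\label{linear}
z_t+z_{xxxx}+a_2z_{xx}+a_1z_x+a_0z=0,
\end{equation}
with bounded measurable $a_i(t,x)$. On $[0,T]$, this plant is \emph{null controllable} if every state in $\cS$ can be steered to $0$. It is \emph{approximately controllable} if the states reachable from $0$ are dense in $\cS$. It is \emph{observable} if $\Vert z(T)\Vert_{H^2}\le C\Vert y\Vert_{L^2(0,T)}$ for all trajectories with $u=0$.

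We work with $Z=z_x$ and $v=\dot u$. The map $z\mapsto Z$ is an isomorphism from $\cS$ onto $\cH^1$, with $Z_0=-u$ and $y=Z(t,1)$. Under (\ref{plant2}), testing $z_t+z_{xxxx}+f=0$ against $\psi_n'$ gives
$$\dot Z_n=-n^4\pi^4Z_n-\psi_n(0)v+\langle f,\psi_n'\rangle,\quad n\ge0 .$$
Conversely, $z=-\int_x^1Z$ recovers the equation. Hence the trajectories of (\ref{linear}) correspond to the solutions $Z\in\cW$ of
\begin{equation}\label{abstract}
\dot Z+\cA Z=P(t)Z-\mathfrak b v,
\end{equation}
where $\langle\mathfrak b,p\rangle=p(0)$ and
$$\langle PZ,p\rangle=\langle Z,p\rangle+\langle a_2z_{xx}+a_1z_x+a_0z,p'\rangle .$$
Similarly, for $\xi\in C([0,T];H^1)$ we define
$$\langle P_{\lambda,\xi}Z,p\rangle=\langle Z,p\rangle+\langle\lambda z_{xx}+\mu(\xi z)_x,p'\rangle .$$
The difference of two trajectories $z,\bar z$ of (\ref{plant}) obeys (\ref{abstract}) with $P=P_{\lambda,(z+\bar z)/2}$. The operator $P_{\lambda,0}-\cA$ is diagonal with entries
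$$\sigma_n(t)=-n^4\pi^4+\lambda(t)n^2\pi^2 ,$$
and $P_{\lambda,\xi}$ is Lipschitz in $\xi$ for the operator norm from $\cH^1$ to $\cH^{-1}$.

Let $\cP_M$ be the set of weakly measurable families $P(t):\cH^1\to\cH^{-1}$, $0<t<T$, of norm at most $M$. We give it the metrizable topology of weak-$*$ convergence of each entry $\langle P(\cdot)\psi_n,\psi_m\rangle$ in $L^\infty(0,T)$. By the Galerkin method, $\dot p+\cA p=Pp+f$ has a unique solution for given $p(a)\in\cH^1$ and $f\in L^2(a,T;\cH^{-1})$, and
\begin{equation}\label{wellposed}
\Vert p\Vert_{\cW(a,T)}+\sup_t\Vert p(t)\Vert_1\le C\big(\Vert p(a)\Vert_1+\Vert f\Vert_{L^2(\cH^{-1})}\big)
\end{equation}
with $C=C(M,T)$.

\begin{definition}
Let $j\in\{0,1\}$. A \emph{$j$-solution} of $P$ is a solution of $\dot p+\cA p=Pp$ that belongs to $\cW(\theta,T)$ for all $\theta\in(0,T)$ and, if $j=1$, has zero mean: $p_0\equiv0$. We denote by $\cN_j(P,T)$ the space of $j$-solutions with $p(t,j)=0$ for all $t\in(0,T]$. We say that $P$ satisfies $(\mathrm O_j)$ if
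\begin{equation}\label{obs}
\Vert p(T)\Vert_1\le C\Vert p(\cdot,j)\Vert_{L^2(0,T)}
\end{equation}
for all $j$-solutions in $\cW(0,T)$.
\end{definition}

Observability is exactly $(\mathrm O_1)$. For controllability, set $P^\dagger(t)=P(T-t)^*$, which is again in $\cP_M$. If $Z$ solves (\ref{abstract}) and $p$ is a $0$-solution of $P^\dagger$, then
\begin{equation}\label{duality}
\langle Z(T'),p(T-T')\rangle=\langle Z(0),p(T)\rangle-\int_0^{T'}\!\!v(t)p(T-t,0)\,\dd t
\end{equation}
for $T'<T$, and also for $T'=T$ if $p\in\cW(0,T)$. By the usual duality argument, null controllability is equivalent to (\ref{obs}) for $P^\dagger$ and $j=0$, with $\Vert p(T)\Vert_{-1}$ on the left. The control then satisfies $\Vert v\Vert_{L^2}\le C\Vert Z(0)\Vert_1$. Lemma~\ref{lem2} below shows that this change of norm is immaterial. So null controllability is $(\mathrm O_0)$ for $P^\dagger$.

\subsection{A backward estimate}

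We start with a resolvent condition, which expresses that the eigenvalues of $\cA$ near $Q$ are about $Q^{3/4}$ apart.

\begin{lemma}\label{lem1}
Let $c=1/20$, $p\in\cH^3$ and $Q\ge1$. If $\Vert(\cA-Q)p\Vert_{-1}\le cQ^{3/4}\Vert p\Vert_{-1}$, then $|p(j)|\ge\frac12\Vert p\Vert_{-1}$ for $j=0,1$.
\end{lemma}

\begin{proof}
Assume $\Vert p\Vert_{-1}=1$, set $\rho=Q^{1/4}$, and let $\omega_m$ be closest to $\rho$. Since $2\le\omega_{n+1}-\omega_n\le\pi$, we have $\rho\le3\omega_m$ and $|\omega_n-\rho|\ge|n-m|$. Hence $|\omega_n^4-\rho^4|\ge|n-m|\rho^2\max(\omega_n,\rho)$, and the assumption gives
$$\sum_{n\ne m}(n-m)^2\max(\omega_n,\rho)^2\,\omega_n^{-2}p_n^2\le c^2\rho^2 .$$
First, $\sum_{n\ne m}\omega_n^{-2}p_n^2\le c^2$, so $|p_m|\ge\omega_m\sqrt{1-c^2}$. Second, by the Cauchy--Schwarz inequality, $\sum_{n\ne m}|p_n|\le(\pi/\sqrt3)c\rho\le6c\,\omega_m$. As $1\le|\psi_n(j)|\le\sqrt2$, we get $|p(j)|\ge\omega_m(\sqrt{1-c^2}-6\sqrt2c)\ge1/2$.
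\end{proof}

\begin{lemma}\label{lem2}
Given $M>0$ and $0<\theta<T$, there is $C>0$ such that every $j$-solution of every $P\in\cP_M$ satisfies
\begin{equation}\label{backward}
\Vert p\Vert_{\cW(\theta,T)}\le C\big(\Vert p(T)\Vert_{-1}+\Vert p(\cdot,j)\Vert_{L^2(0,T)}\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $p\ne0$, $h=\Vert p\Vert_{-1}$ and $g=Pp$. Denote by $(\cdot,\cdot)$ the inner product of $\cH^{-1}$, so that $(\cA p,p)=\Vert p\Vert_1^2$. Then
\begin{equation}\label{energy}
\tfrac{\dd}{\dd t}h^2=-2\Vert p\Vert_1^2+2(g,p)\le-\Vert p\Vert_1^2+M^2h^2 .
\end{equation}
Thus $e^{-M^2t}h^2$ is nonincreasing, and $\{h>0\}$ is an interval with left end $0$. On this interval define
$$Q=\Vert p\Vert_1^2/h^2\ge1,\qquad D=\Vert(\cA-Q)p\Vert_{-1}/h .$$
We have $\frac{\dd}{\dd t}\Vert p\Vert_1^2=2(g-\cA p,\cA p)$ and $D^2=\Vert\cA p\Vert_{-1}^2/h^2-Q^2$. Since $\Vert g\Vert_{-1}\le M\sqrt Q\,h$, it follows that
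\begin{align}
\dot Q&=-2D^2+2h^{-2}(g,(\cA-Q)p)\le-D^2+M^2Q,\label{quotient}\\
\dot h&\ge-(1+M)Qh.\label{lower}
\end{align}
In particular $\tilde Q=e^{-M^2t}Q$ is nonincreasing. By (\ref{lower}), $h$ cannot reach $0$, so $h>0$ on $(0,T]$.

Let $\theta'=\theta/2$ and let $\mathcal E$ be the set of $t\in(0,\theta')$ such that $|p(t,j)|\ge h(t)/2$. Suppose first that $|\mathcal E|\ge\theta'/2$. For $t\in\mathcal E$ we have $h(\theta')^2\le4e^{M^2T}p(t,j)^2$. Integration over $\mathcal E$ gives $h(\theta')\le C\Vert p(\cdot,j)\Vert_{L^2}$.

Suppose now that $|\mathcal E|<\theta'/2$. By Lemma~\ref{lem1}, $D^2\ge c^2Q^{3/2}$ almost everywhere on $(0,\theta')\setminus\mathcal E$. On this set, (\ref{quotient}) gives $\frac{\dd}{\dd t}\tilde Q\le-c^2\tilde Q^{3/2}$, that is, $\frac{\dd}{\dd t}\tilde Q^{-1/2}\ge c^2/2$. Since $\tilde Q^{-1/2}$ is positive and nondecreasing, $\tilde Q(\theta')^{-1/2}\ge c^2\theta'/4$. Hence $Q\le16e^{M^2T}/(c^2\theta')^2$ on $[\theta',T]$, and (\ref{lower}) gives $h(\theta')\le Ch(T)$.

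In both cases $h(\theta')$ is bounded by the right-hand side of (\ref{backward}). Integrating (\ref{energy}), we find $a\in(\theta',\theta)$ with $\Vert p(a)\Vert_1\le Ch(\theta')$. We conclude by (\ref{wellposed}).
\end{proof}

\subsection{Observability and controllability assessment}

\begin{theorem}\label{thm1}
Let $P\in\cP_M$ and $j\in\{0,1\}$. The space $\cN_j(P,T)$ is finite dimensional. If it is trivial, then $(\mathrm O_j)$ holds with a common constant on a neighborhood of $P$ in $\cP_M$. Consequently, for any bounded $a_0,a_1,a_2$, the plant (\ref{linear}) is null controllable on $[0,T]$ as soon as it is approximately controllable on $[0,T']$ for some $T'<T$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem2}, the map $p\mapsto p(T)$ is injective on $\cN_j(P,T)$, and $\Vert p(T)\Vert_1\le C\Vert p(T)\Vert_{-1}$ there. The embedding $\cH^1\subset\cH^{-1}$ is compact, so the dimension is finite.

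If the conclusion of the second claim fails, there are $P^k\to P$ and $j$-solutions $p^k$ of $P^k$ with $\Vert p^k(T)\Vert_1=1$ and $\Vert p^k(\cdot,j)\Vert_{L^2}\to0$. By Lemma~\ref{lem2}, $(p^k)$ is bounded in each $\cW(\theta,T)$. A diagonal subsequence converges to some $p$, weakly in these spaces and strongly in $L^2(\theta,T;H^1)\cap C([\theta,T];L^2)$. The strong convergence lets us pass to the limit in $\langle P^kp^k,\psi_n\rangle$ and in the trace. Thus $p\in\cN_j(P,T)$. Lemma~\ref{lem2} also gives $1\le C\Vert p^k(T)\Vert_{-1}+o(1)$, so $p(T)\ne0$ and $\cN_j(P,T)$ is not trivial.

Finally, let $p\in\cN_0(P^\dagger,T)$. By (\ref{duality}), $p(T-T')$ annihilates every state reachable from $0$ at time $T'$. Approximate controllability gives $p(T-T')=0$, hence $p(T)=0$ and $p=0$. So $P^\dagger$ satisfies $(\mathrm O_0)$.
\end{proof}

We say that (\ref{plant}) is \emph{locally controllable to} a trajectory $\bar z$ on $[0,T]$ if there are $\varepsilon,C>0$ with the following property. Every $z^0\in\cS$ with $\Vert z^0-\bar z(0)\Vert_{H^2}\le\varepsilon$ is the initial state of a trajectory such that
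$$z(T)=\bar z(T),\qquad\sup_t\Vert z(t)-\bar z(t)\Vert_{H^2}\le C\Vert z^0-\bar z(0)\Vert_{H^2}.$$

\begin{lemma}\label{lem3}
Assume that $P_{\lambda,\xi}^\dagger$ satisfies $(\mathrm O_0)$ with a constant $C_0$ whenever $\sup_t\Vert\xi-\bar z\Vert_{H^1}\le\varepsilon_0$. Then (\ref{plant}) is locally controllable to $\bar z$. The constants depend only on $C_0,\varepsilon_0,T,\mu$ and on bounds for $\Vert\lambda\Vert_{L^\infty}$ and $\sup_t\Vert\bar z\Vert_{H^1}$.
\end{lemma}

\begin{proof}
Let $Y^0=(z^0-\bar z(0))_x$ and let $\mathcal K$ be the closed ball of radius $C\Vert Y^0\Vert_1$ in $\cW(0,T)$. It is convex and compact in $C([0,T];L^2)$. For $\tilde Y\in\mathcal K$ set $\xi=\bar z-\frac12\int_x^1\tilde Y$. Let $\mathcal G(\tilde Y)$ be the set of solutions $Y$ of (\ref{abstract}) with $P=P_{\lambda,\xi}$, $Y(0)=Y^0$, $Y(T)=0$ and $\Vert v\Vert_{L^2}\le C_0\Vert Y^0\Vert_1$. Fix $C$ by (\ref{wellposed}), and take $Y^0$ so small that $\sup_t\Vert\xi-\bar z\Vert_{H^1}\le\varepsilon_0$ on $\mathcal K$. Then $\mathcal G(\tilde Y)$ is a nonempty convex subset of $\mathcal K$. The graph of $\mathcal G$ is closed, because $P_{\lambda,\xi}$ is norm continuous in $\xi$ while $Y$ and $v$ range over weakly compact sets. Kakutani's theorem gives $Y\in\mathcal G(Y)$, and $z=\bar z-\int_x^1Y$ is the required trajectory.
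\end{proof}

\section{Critical profiles}\label{sec3}

\subsection{The case of a finite horizon}

Let $\tau(t)=\int_0^t\lambda$ and $\Phi_n(t)=e^{-n^4\pi^4t+n^2\pi^2\tau(t)}$. Let $\mathcal F_j$ be the set of nonzero series
\begin{equation}\label{series}
F(t,s)=\sum_{n\ge j}c_ne^{-n^4\pi^4t+n^2\pi^2s},\qquad c_n\in\R,
\end{equation}
that converge absolutely for all $t>0$ and $s\in\R$. Such a series is holomorphic on $\{\operatorname{Re}t>0\}\times\mathbb C$ and solves $F_t+F_{ss}=0$.

\begin{definition}
Let $0<T\le\infty$. The profile $\lambda$ is \emph{$j$-critical} on $(0,T)$ if there is $F\in\mathcal F_j$ such that $F(t,\tau(t))=0$ for all $t\in(0,T)$.
\end{definition}

The $j$-solutions of $P_{\lambda,0}$ are given by $p_n=c_n\Phi_n/\psi_n(j)$, and their trace is $p(t,j)=F(t,\tau(t))$. Hence, for finite $T$, $\lambda$ is $j$-critical if and only if $\cN_j(P_{\lambda,0},T)\ne\{0\}$. Note that $P_{\lambda,0}^\dagger=P_{\lambda(T-\cdot),0}$ and that $\mathcal F_1\subset\mathcal F_0$.

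\begin{theorem}\label{thm2}
Let $0<T<\infty$, $\lambda\in L^\infty(0,T)$ and $\mu=0$.
\begin{enumerate}
\item The plant (\ref{plant}) is observable on $[0,T]$ if and only if $\lambda$ is not $1$-critical on $(0,T)$.
\item It is null controllable on $[0,T]$ if and only if $\lambda(T-\cdot)$ is not $0$-critical on $(0,T)$.
\item A $j$-critical profile coincides almost everywhere with a real analytic function on $(0,T)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The ``if'' parts follow from Theorem~\ref{thm1}. Conversely, let $F\in\mathcal F_j$ vanish on the graph of $\tau$, and let $p$ be the associated $j$-solution. We show that $(\mathrm O_j)$ fails. This needs an argument because $p$ may be unbounded at $t=0$.

In reversed time, $F$ solves the heat equation on $\{0<t\le T,\ s\le\tau(t)\}$ and vanishes on the lateral boundary. It tends to a constant as $s\to-\infty$, locally uniformly in $t$. By the maximum principle, $|F|\le\bar F=\sup_{s\le\tau(T)}|F(T,s)|$ on this set. We now use the classical bound on biorthogonal families~\cite{fattorini}: for each $\epsilon>0$ there is $C_\epsilon$ such that all summable sequences $(d_k)$ satisfy
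$$|d_n|\le C_\epsilon e^{\epsilon n^2}\Big\Vert\sum_{k\ge0}d_ke^{-(1+k^2\pi^2)\,\cdot}\Big\Vert_{L^2(0,\infty)}.$$
Applied to $\eta\mapsto e^{-\eta}F(t,\tau(t)-\eta)$, it gives $|c_n|\Phi_n(t)\le C_\epsilon\bar Fe^{\epsilon n^2}$. Letting $t\to0$, we get $|c_n|\le C_\epsilon\bar Fe^{\epsilon n^2}$. So, for $\eta>0$, the coefficients $p_n^\eta=e^{-n^2\pi^2\eta}p_n$ define a $j$-solution in $\cW(0,T)$. Its trace $F(t,\tau(t)-\eta)$ is bounded by $\bar F$ and tends to $0$ pointwise as $\eta\to0$, whereas $p^\eta(T)\to p(T)\ne0$. Thus $(\mathrm O_j)$ fails, which proves 1) and 2).

To prove 3), fix $t_0\in(0,T)$ and let $k$ be the order of the zero $s_0=\tau(t_0)$ of the nonzero entire function $F(t_0,\cdot)$. Since $\partial_t^a\partial_s^bF=(-1)^a\partial_s^{2a+b}F$, the function
$$G(\rho,\eta)=\rho^{-k}F(t_0+\rho^2,s_0+\rho\eta)$$
is holomorphic near the origin of $\mathbb C^2$, and
$$G(0,\eta)=\partial_s^kF(t_0,s_0)\sum_{2a+b=k}\frac{(-1)^a\eta^b}{a!\,b!}.$$
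For small real $t\ne0$, take $\rho\in\mathbb C$ with $\rho^2=t$ and set $\eta=(\tau(t_0+t)-s_0)/\rho$. Then $G(\rho,\eta)=0$ and $|\eta|\le\Vert\lambda\Vert_{L^\infty}|\rho|$. Hence $G(0,0)=0$, so $k$ is odd and $G_\eta(0,0)\ne0$. The zeros of $G$ near the origin therefore form a holomorphic graph $\eta=\gamma(\rho)$. Since $G(-\rho,-\eta)=-G(\rho,\eta)$, the function $\gamma$ is odd. Thus $\tau(t_0+t)=s_0+\rho\gamma(\rho)$ is an analytic function of $\rho^2=t$.
\end{proof}

\begin{remark}
A single jump or corner of $\lambda$ inside $(0,T)$, however small, makes the linear plant both observable and null controllable on $[0,T]$.
\end{remark}

\subsection{The case of an infinite horizon}

The sets $\Lambda$ and $\Lambda_2$ reappear as the slopes of the asymptotes of the nodal curves.

\begin{lemma}\label{lem4}
Let $\lambda\in L^\infty(0,\infty)$ be $j$-critical on $(0,\infty)$. Then there are integers $j\le m<n$ such that $\tau(t)-(n^2+m^2)\pi^2t$ has a finite limit as $t\to\infty$.
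\end{lemma}

\begin{proof}
We use the identity
\begin{equation}\label{ratio}
\log\frac{\Phi_n(t)}{\Phi_m(t)}=(n^2-m^2)\pi^2\big[\tau(t)-(n^2+m^2)\pi^2t\big].
\end{equation}
Let $n_0$ be the least index with $c_{n_0}\ne0$. Take $N>n_0$ with $N^2\pi^2\ge2\Vert\lambda\Vert_{L^\infty}$. For $n>N$ we have $\Phi_n/\Phi_{n_0}\le e^{-(n^4-n_0^4)\pi^4t/2}$. Since $F(t,\tau(t))=0$, this gives
\begin{equation}\label{finite}
\sum_{n\le N}c_n\Phi_n(t)=o(\Phi_{n_0}(t)),\qquad t\to\infty .
\end{equation}
So, for large $t$, the two terms of largest modulus in (\ref{finite}) are within a factor $2N$ of each other. By (\ref{ratio}), $(t,\tau(t))$ lies in a finite union of strips $|s-\lambda_*t|\le C$. Strips of different slopes are eventually disjoint and $\tau$ is continuous. Hence $\vartheta(t)=\tau(t)-\lambda_*t$ is bounded for one fixed $\lambda_*$.

Write $\Phi_n=e^{\sigma_n^*t+n^2\pi^2\vartheta}$ with $\sigma_n^*=-n^4\pi^4+\lambda_*n^2\pi^2$. Consider the largest $\sigma_n^*$ among the indices $n\le N$ with $c_n\ne0$. By (\ref{finite}) it is attained at least twice. It is attained at most twice because $\sigma_n^*$ is quadratic in $n^2$. If $m<n$ are the two indices, then $\lambda_*=(n^2+m^2)\pi^2$, and (\ref{finite}) gives $e^{(n^2-m^2)\pi^2\vartheta}\to-c_m/c_n$. Being bounded, $\vartheta$ converges.
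\end{proof}

\begin{corollary}\label{cor1}
A constant profile is $0$-critical (resp. $1$-critical) if and only if it lies in $\Lambda$ (resp. $\Lambda_2$). A nonconstant periodic profile is not critical on $(0,T)$ if $T$ exceeds its period, nor for any $T$ if it is analytic. A nonconstant polynomial profile is never critical.
\end{corollary}

\begin{proof}
For $\lambda=(n^2+m^2)\pi^2$ we have $\Phi_n=\Phi_m$, so $\lambda$ is critical. A periodic profile that is critical on more than one period is analytic on $\R$ by Theorem~\ref{thm2}. An analytic critical profile is critical on $(0,\infty)$ by continuation. If it is also periodic, Lemma~\ref{lem4} forces it to equal $(n^2+m^2)\pi^2$ with $j\le m<n$. This proves the first two claims. If $\tau$ is a polynomial of degree $d\ge2$, then $\operatorname{Re}\tau(t)\to-\infty$ along one of the rays $\arg t=0$ and $\arg t=3\pi/(4d)$. Along that ray, $F(t,\tau(t))/\Phi_{n_0}(t)\to c_{n_0}\ne0$. So the holomorphic function $F(t,\tau(t))$ vanishes on no interval.
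\end{proof}

\section{Output feedback stabilization}\label{sec4}

\subsection{Uniform observability}

We say that $\lambda\in L^\infty(\R)$ \emph{dwells at} $\lambda_*\in\R$ if $\lambda(t_k+\cdot)\to\lambda_*$ weakly-$*$ for some real sequence $(t_k)$. Equivalently, $\int_{t_k}^{t_k+t}(\lambda-\lambda_*)\to0$ for every $t\in\R$.

\begin{lemma}\label{lem5}
Assume that $\lambda$ dwells at no point of $\Lambda$. Then there are $T,C,\varepsilon>0$ such that $P_{\ell,0}+\tilde P$ satisfies $(\mathrm O_0)$ and $(\mathrm O_1)$ on $[0,T]$ with constant $C$, for every translate $\ell$ of $\lambda$ or of $\lambda(-\cdot)$ and every $\tilde P\in\cP_\varepsilon$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the weak-$*$ closure of these translates. It is compact, metrizable and translation invariant, and it contains no constant of $\Lambda$. By Lemma~\ref{lem4}, no $\ell\in\Omega$ is $0$-critical on $(0,\infty)$. View the spaces $\cN_0(P_{\ell,0},T)$ as spaces of sequences $(c_n)$. They are finite dimensional, they decrease with $T$, and their intersection is trivial. So $\cN_0(P_{\ell,0},T_\ell)$ is trivial for some $T_\ell$, and so is $\cN_1(P_{\ell,0},T_\ell)$. Theorem~\ref{thm1} gives both inequalities on $[0,T_\ell]$, uniformly for profiles in a neighborhood of $\ell$ in $\Omega$ and for small $\tilde P$. By (\ref{wellposed}) they persist on longer intervals. A finite subcover of $\Omega$ completes the proof.
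\end{proof}

\subsection{Control strategy}

We work under the assumption of Lemma~\ref{lem5}. Given a decay rate $\delta>0$, let $\kappa=\delta+2$. Fix $N_0\ge1$ such that
\begin{equation}\label{N0}
\sigma_n(t)\le-\kappa-\omega_n^4/2\quad\text{for all }n>N_0\text{ and a.e. }t .
\end{equation}
Let $A_j=\mathrm{diag}(\sigma_j,\dots,\sigma_{N_0})$ and $\Psi_j(t,s)=\exp\int_s^tA_j$ for $j=0,1$. Let $B_0=-[\psi_0(0)\ \cdots\ \psi_{N_0}(0)]^\top$ and $C_1=[\psi_1(1)\ \cdots\ \psi_{N_0}(1)]$. We introduce the Gramians
\begin{align*}
W_c(t)&=\int_t^{t+T}e^{2\kappa(t-s)}\Psi_0(t,s)B_0B_0^\top\Psi_0(t,s)\,\dd s,\\
W_o(t)&=\int_{t-T}^te^{2\kappa(s-t)}\Psi_1(s,t)C_1^\top C_1\Psi_1(s,t)\,\dd s .
\end{align*}
They are bounded. They are also uniformly positive definite, by $(\mathrm O_0)$ for $\lambda(t+T-\cdot)$ and $(\mathrm O_1)$ for $\lambda(t-T+\cdot)$, applied to solutions carried by the modes $n\le N_0$. Define the bounded gains
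$$K=-B_0^\top W_c^{-1},\qquad L=[l_1\ \cdots\ l_{N_0}]^\top=W_o^{-1}C_1^\top ,$$
and set $l_n=0$ for $n=0$ and $n>N_0$. For an integer $N>N_0$ to be chosen, the controller is
\begin{subequations}\label{controller}
\begin{align}
\dot{\hat Z}_n&=\sigma_n\hat Z_n-\psi_n(0)v+l_n\Big\{y-\sum_{k=0}^N\psi_k(1)\hat Z_k\Big\},\\
v&=K\hat Z^{N_0},\qquad u=-\hat Z_0,
\end{align}
\end{subequations}
where $0\le n\le N$ and $\hat Z^{N_0}=[\hat Z_0\ \cdots\ \hat Z_{N_0}]^\top$. Note that $\dot u=v$. At the initial time $t_0$, the boundary condition imposes $\hat Z_0=-z(t_0,0)$, and we take $\hat Z_n=0$ for $n\ge1$.

\subsection{Model for stability analysis}

Set $\hat Z_n=0$ for $n>N$ and $e_n=Z_n-\hat Z_n$, so that $e_0=0$. Let $E=[e_1\ \cdots\ e_{N_0}]^\top$ and $\zeta=\sum_{n>N_0}\psi_n(1)e_n$. The nonlinearity is represented by $r_n=\mu\langle zz_x,\psi_n'\rangle$ and $R=[r_1\ \cdots\ r_{N_0}]^\top$, with $\Vert r\Vert_{-1}\le C\Vert z\Vert_{H^1}^2$. The closed-loop system reads
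\begin{align*}
\dot{\hat Z}^{N_0}&=(A_0+B_0K)\hat Z^{N_0}+[0\ \ L^\top]^\top(C_1E+\zeta),\\
\dot E&=(A_1-LC_1)E-L\zeta+R,\\
\dot e_n&=\sigma_ne_n-\sqrt2\,\mathbf 1_{n>N}\,v+r_n,\quad n>N_0,\\
\dot{\hat Z}_n&=\sigma_n\hat Z_n-\sqrt2\,v,\quad N_0<n\le N .
\end{align*}
Differentiating the Gramians gives
\begin{align*}
\dot W_c&\succeq2\kappa W_c+A_0W_c+W_cA_0-B_0B_0^\top,\\
\dot W_o&\preceq-2\kappa W_o-A_1W_o-W_oA_1+C_1^\top C_1 .
\end{align*}
Hence both $(\Pi,H)=(W_c^{-1},A_0+B_0K)$ and $(\Pi,H)=(W_o,A_1-LC_1)$ satisfy
\begin{equation}\label{lyap}
\dot\Pi+\Pi H+H^\top\Pi\preceq-2\kappa\Pi .
\end{equation}

\subsection{Local stability assessment}

\begin{theorem}\label{thm3}
Let $\lambda\in L^\infty(\R)$ and $\mu\in\R$. The following statements are equivalent.
\begin{enumerate}
\item The profile $\lambda$ dwells at no point of $\Lambda$.
\item For every $\delta>0$ there are a controller (\ref{controller}) with bounded gains and $\varepsilon,C>0$ such that, for all $t_0\in\R$ and all $z(t_0)\in\cS$ with $\Vert z(t_0)\Vert_{H^2}\le\varepsilon$, the closed-loop trajectory exists for all $t\ge t_0$ and
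$$\Vert z(t)\Vert_{H^2}^2+\sum_{n=0}^N\hat Z_n(t)^2\le Ce^{-2\delta(t-t_0)}\Vert z(t_0)\Vert_{H^2}^2 .$$
\item There are $\delta,\varepsilon,C>0$ such that, for all $t_0\in\R$ and all $z(t_0)\in\cS$ with $\Vert z(t_0)\Vert_{H^2}\le\varepsilon$, some input achieves $\Vert z(t)\Vert_{H^2}\le Ce^{-\delta(t-t_0)}\Vert z(t_0)\Vert_{H^2}$ for all $t\ge t_0$.
\item There is $T>0$ such that (\ref{plant}) is locally controllable to the zero trajectory on every interval $[t_0,t_0+T]$, with constants independent of $t_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Each of 2) and 4) implies 3). Lemmas~\ref{lem3} and~\ref{lem5} show that 1) implies 4).

We show that 1) implies 2). Apart from $\cA Z$, the terms of the closed-loop system are locally Lipschitz from $\cH^1\times\R^{N+1}$ to $\cH^{-1}\times\R^{N+1}$, uniformly in $t$. By (\ref{wellposed}) and a contraction argument, a unique solution exists as long as it stays bounded in $\cH^1\times\R^{N+1}$. Define
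\begin{align*}
V_1&=(\hat Z^{N_0})^\top W_c^{-1}\hat Z^{N_0},&V_2&=E^\top W_oE,\\
V_3&=\sum_{n>N_0}\omega_n^2e_n^2,&V_4&=\sum_{N_0<n\le N}\omega_n^2\hat Z_n^2 ,
\end{align*}
and $\epsilon_N=\sum_{n>N}\omega_n^{-2}$. We have $v^2\le CV_1$ and $\zeta^2\le CV_3$, with $C$ independent of $N$. For $V_1$ and $V_2$ we use (\ref{lyap}) and Young's inequality. For $V_3$ and $V_4$ we use (\ref{N0}) and $2\omega_n^2ab\le\omega_n^6a^2+\omega_n^{-2}b^2$. This gives a constant $\beta\ge1$, independent of $N$, such that
\begin{align*}
\dot V_1+(2\kappa-1)V_1&\le\beta(V_2+V_3),\\
\dot V_2+(2\kappa-1)V_2&\le\beta(V_3+\Vert r\Vert_{-1}^2),\\
\dot V_3+2\kappa V_3&\le\beta(\epsilon_NV_1+\Vert r\Vert_{-1}^2),\\
\dot V_4+2\kappa V_4&\le\beta V_1 .
\end{align*}
Choose $N$ so that $2\beta^3\epsilon_N\le1$, and let $V=\beta V_1+\beta^2V_2+2\beta^3V_3+V_4$. This functional is equivalent to $\Vert z\Vert_{H^2}^2+\sum\hat Z_n^2$, uniformly in $t$. Summing the four inequalities,
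$$\dot V\le-(2\kappa-3)V+3\beta^4\Vert r\Vert_{-1}^2\le-2\delta V-(1-CV)V .$$
If $CV(t_0)<1$, this bound persists and $\dot V\le-2\delta V$. The trajectory is then global, and 2) follows.

It remains to show that 3) implies 1). Suppose that 3) holds and that $\lambda^k=\lambda(t_k+\cdot)$ converges weakly-$*$ to $(n^2+m^2)\pi^2$, with $0\le m<n$. For large $k$, take a trajectory $z$ given by 3) with $z_x(t_k)=\psi_n/k$, and set $z^k(t)=kz(t_k+t)$. Then $z^k$ solves (\ref{plant}) with coefficients $\lambda^k$ and $\mu/k$, and $\Vert z^k(t)\Vert_{H^2}\le Ce^{-\delta t}$. By the equation, $z_t^k$ is bounded in $L^\infty(0,\infty;H^{-2}(0,1))$. By the Aubin--Lions--Simon lemma, a subsequence converges in $H^1(0,1)$, locally uniformly in $t\ge0$. The input cancels in the equation for $g^k=Z_n^k/\psi_n(0)-Z_m^k/\psi_m(0)$:
$$\dot g^k=\frac{\sigma_n(t_k+t)Z_n^k}{\psi_n(0)}-\frac{\sigma_m(t_k+t)Z_m^k}{\psi_m(0)}+O(1/k).$$
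Both $\sigma_n(t_k+\cdot)$ and $\sigma_m(t_k+\cdot)$ converge weakly-$*$ to $n^2m^2\pi^4\ge0$. So the limit $g$ satisfies $\dot g=n^2m^2\pi^4g$ and $g(0)=1/\sqrt2$. This contradicts $|g(t)|\le Ce^{-\delta t}$.
\end{proof}

\begin{remark}
The gain $K(t)$ uses the values of $\lambda$ on $[t,t+T]$, so the profile must be known that far in advance. The necessity of 1) concerns estimates that are linear in the initial state and uniform in $t_0$. No claim is made about weaker notions of stability.
\end{remark}

\section{Control to trajectories with one input}\label{sec5}

We need unique continuation from full Cauchy data. Up to a rescaling of $x$, the following is an immediate consequence of the Carleman estimate~\cite[Thm.~3.1]{bccm}.

\smallskip\noindent
(UC) Let $J$ be a bounded interval and let $q\in L^2(J;H^4\cap H_0^2(0,2))$ solve $q_t+q_{xxxx}+a_2q_{xx}+a_1q_x+a_0q=0$ with bounded coefficients. If $q_{xx}(\cdot,0)=q_{xxx}(\cdot,0)=0$, then $q=0$.

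\begin{theorem}\label{thm4}
Let $T>0$, $\lambda\in L^\infty(0,T)$, and let $\bar z$ be a trajectory of (\ref{plant}) on $[0,T]$ with input $\bar u$. The plant is locally controllable to $\bar z$ in each of the following cases, where $J$ denotes some nonempty open interval in $(0,T)$.
\begin{enumerate}
\item The profile $\lambda(T-\cdot)$ is not $0$-critical, and $\sup_t\Vert\bar z\Vert_{H^1}$ is smaller than a constant depending on $\lambda,\mu,T$.
\item There is no subinterval of $J$ on which $\lambda$ agrees almost everywhere with a H\"older continuous function.
\item The profile $\lambda$ is constant, possibly in $\Lambda$, $\mu\ne0$, and there is no subinterval of $J$ on which $\bar u$ is of class $C^1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Case 1) follows from Theorem~\ref{thm1}, applied to $P_{\lambda,0}^\dagger$, and Lemma~\ref{lem3}. In the other cases, the same two results reduce the claim to $\cN_0(P_{\lambda,\bar z}^\dagger,T)=\{0\}$. We may assume $\bar J\subset(0,T)$.

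\emph{Step 1: the adjoint equation.} Take an element of this space and reverse time. Integration by parts in the definition of $P_{\lambda,\bar z}$ shows that the resulting function $p$ solves, on $[0,T)$,
\begin{equation}\label{adjointp}
-p_t+p_{xxxx}+\lambda p_{xx}=\mu\int_0^x\bar zp_{xx},\qquad p(t,0)=0,
\end{equation}
in the sense of cosine series. Hence $q=p_x$ solves, in the sense of sine series,
$$\cL^*q:=-q_t+q_{xxxx}+\lambda q_{xx}-\mu\bar zq_x=0 .$$
By parabolic smoothing, $q\in\cY(0,T')$ for all $T'<T$, with $q=q_{xx}=0$ at $x=0,1$. In particular $q_x$ is continuous. All the terms of (\ref{adjointp}) then lie in $L^2(0,T';H^1)$, and their traces at $x=0$ give
\begin{equation}\label{third}
q_{xxx}(t,0)+\lambda(t)q_x(t,0)=0 .
\end{equation}

It suffices to prove that $q_x(\cdot,0)=0$ on $J$. Indeed, all four Cauchy data of $q$ then vanish at $x=0$. Extending $q$ and $\bar z$ oddly across $x=1$ and reversing time, we get $q=0$ on $J$ from (UC). Since $p(t,0)=0$, we have $p=0$ on $J$. Then $p(0)=0$ by uniqueness, and $p=0$ by Lemma~\ref{lem2}. So we assume that $q_x(t_0,0)\ne0$ for some $t_0\in J$ and seek a contradiction.

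\emph{Step 2: case 2).} The function $-q_t+q_{xxxx}$ is locally bounded in time with values in $L^2$. By the standard estimates for analytic semigroups, $q$ is locally H\"older continuous with values in $H^s$, for each $s<4$. So $q_{xxx}(\cdot,0)$ and $q_x(\cdot,0)$ are H\"older continuous near $t_0$. By (\ref{third}), so is $\lambda$, a contradiction.

\emph{Step 3: difference quotients in case 3).} Choose an interval $I\subset J$ around $t_0$ and $\eta,c_0>0$ such that $q_x$ has constant sign and $|q_x|\ge c_0$ on $I\times[0,\eta]$. Let $\chi\in C_c^\infty(I)$. Below, norms and integrals are taken over $I\times(0,1)$, and constants do not depend on the small step $h>0$. Set
\begin{align*}
D_\pm f&=\pm\frac{f(\cdot\pm h)-f}{h},\qquad Sf=\frac{D_+f-D_-f}{h},\\
\Gamma(f,g)&=D_+f\,D_+g+D_-f\,D_-g,
\end{align*}
where the shifts act on $t$. Then $S(fg)=fSg+gSf+\Gamma(f,g)$. If $\varphi\in\cY$ has compact support in $I$ and $\varphi=\varphi_{xx}=0$ at $x=0,1$, the energy estimate gives
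\begin{equation}\label{maxreg}
\Vert\varphi\Vert_{\cY}+\Vert\varphi_x\Vert_{L^\infty}\le C\Vert\cL^*\varphi\Vert_{L^2}.
\end{equation}
The function $\cL^*(\chi D_+q)=\mu\chi q_x(\cdot+h)D_+\bar z-\dot\chi D_+q$ is bounded in $L^2$. Since $\chi$ is arbitrary, (\ref{maxreg}) shows that $q_t\in\cY$ locally in $I$. Hence, on the support of $\chi$, $Sq$ and $\Gamma(\bar z,q_x)$ are bounded in $L^2$. Moreover $\Gamma(\bar z,\bar z)$ is bounded in $L^1$.

\emph{Step 4: regularity of $\bar u$.} Let $w=\chi S\bar z$, $\varphi=\chi Sq$, and $\cL w=w_t+w_{xxxx}+\lambda w_{xx}+\mu(\bar zw)_x$. Applying $S$ to the equations of $\bar z$ and $q$ gives
\begin{align*}
\cL w&=\dot\chi S\bar z-\tfrac\mu2\chi\,\Gamma(\bar z,\bar z)_x,\\
\cL^*\varphi&=\mu q_xw+\mu\chi\,\Gamma(\bar z,q_x)-\dot\chi Sq .
\end{align*}
In Green's formula for $\iint(\varphi\cL w-w\cL^*\varphi)$, the only remaining boundary term is $w(\varphi_{xxx}+\lambda\varphi_x)$ at $x=0$. It vanishes by (\ref{third}), because $\lambda$ is constant. Therefore
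\begin{align*}
\mu\iint q_xw^2={}&\iint\big\{2\dot\chi Sq-\mu\chi\,\Gamma(\bar z,q_x)\big\}w\\
&+\frac\mu2\iint\chi\,\Gamma(\bar z,\bar z)\varphi_x .
\end{align*}
By (\ref{maxreg}), $\Vert\varphi_x\Vert_{L^\infty}\le C(1+\Vert w\Vert_{L^2})$. Since $\mu\ne0$, Step 3 gives
$$\Big|\iint q_xw^2\Big|\le C(1+\Vert w\Vert_{L^2}).$$
The odd extension of $\bar z$ across $x=1$ solves the KSE on $(0,T)\times(0,2)$, so it is smooth there by interior parabolic regularity. Thus $w$ is bounded on $I\times[\eta,1]$. On $I\times[0,\eta]$ we use the sign of $q_x$. We obtain $c_0\Vert w\Vert_{L^2}^2\le C(1+\Vert w\Vert_{L^2})$, so $w$ is bounded in $L^2$ as $h\to0$. Hence $\bar z_{tt}\in L^2$ locally in $I$. By interpolation,
$$\chi\bar z\in H^2(\R;L^2)\cap L^2(\R;H^4)\subset H^{5/3}(\R;H^{2/3}).$$
Taking the trace at $x=0$ gives $\chi\bar u\in H^{5/3}(\R)\subset C^1(\R)$. So $\bar u$ is of class $C^1$ near $t_0$, a contradiction.
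\end{proof}

\begin{remark}
The inputs of case 3) form a residual subset of $H^1(0,T)$. Indeed, any other input satisfies $|\dot u|\le k$ almost everywhere on some interval with rational ends, for some integer $k$. Each of these countably many conditions defines a closed set with empty interior.
\end{remark}

\section{Illustrative examples}\label{sec6}

\emph{A stabilizable profile with values in $\Lambda_2$.} Let $\lambda$ switch periodically between $5\pi^2$ and $10\pi^2$. Each frozen plant has an unstable double eigenvalue, the case for which \cite{lhachemi} uses two inputs and two outputs. The translates of a nonconstant periodic function form a weak-$*$ compact set that contains no constant. By Theorem~\ref{thm3}, one input and one output achieve any decay rate. The same holds for $\lambda=5\pi^2+\epsilon\sin t$ with any $\epsilon\ne0$. By Corollary~\ref{cor1}, the latter linear plant is null controllable in any time.

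\emph{A critical profile that never meets $\Lambda$.} The equation $\Phi_1+\Phi_2=2$ defines an analytic function $\tau$ on $\R$, with
$$\dot\tau=\pi^2\,\frac{\Phi_1+16\Phi_2}{\Phi_1+4\Phi_2}\in(\pi^2,4\pi^2).$$
This interval is disjoint from $\Lambda$. Yet all translates of $\dot\tau$ are $0$-critical, so the linear plant with $\lambda(t)=\dot\tau(-t)$ is null controllable on no interval. Likewise, $\Phi_2+\Phi_3=2\Phi_1$ gives a profile with values in $(5\pi^2,10\pi^2)$, hence outside $\Lambda_2$, for which the linear plant is observable on no interval.

\emph{Weak limits matter.} The profile $\lambda(t)=5\pi^2+\operatorname{sign}\sin(t^2)$ stays at distance $1$ from $\Lambda$ almost everywhere. By Theorem~\ref{thm2} and Corollary~\ref{cor1}, the linear plant is null controllable and observable on every interval. However, $\lambda$ dwells at $5\pi^2$, so uniform local exponential stabilization is impossible for every $\mu$.

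\section{Conclusion}\label{sec7}

The critical values of the KSE (\ref{plant}) are the slopes of the straight nodal lines of the series (\ref{series}). For a time-varying coefficient, curved nodal lines decide controllability and observability of the linear plant on a finite horizon. Their asymptotes decide uniform local stabilizability of the nonlinear plant. The underlying estimate uses one trace and no regularity of the coefficients, and it also gives single-input controllability to the trajectories of Theorem~\ref{thm4}. Two points are left open. The observability constants come from compactness and are not explicit. For large trajectories with a smooth profile and a smooth input, Theorem~\ref{thm1} leaves a finite-dimensional unique continuation problem, which we have not solved.

\end{document}
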